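\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\g}{\bm{\gamma}}
\newcommand{\hg}{\hat{\bm{\gamma}}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\pto}{\stackrel{\mathrm{p}}{\to}}

\title{A conditioning proof of asymptotic normality in\\
hybrid principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In multivariate allometric regression, the covariates act on the size of a
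specimen and leave its shape unchanged.
Tsukuda and Matsuura proved that the hybrid principal component estimator of
the size direction is asymptotically normal.
This note gives a short, self-contained proof of their theorem under the same
assumptions.
Given the size scores, the part of the hybrid matrix that couples size and
shape is exactly normal, and the shape component of the estimator solves a
linear equation with this part on the right-hand side.
The law of large numbers then finishes the proof, with no central limit
theorem and no eigenvector perturbation theory.
Their theorems on the test of parallelism and on weak identifiability are also
recovered.
\end{abstract}

\noindent
keywords: allometric extension; conditional normality; leading eigenvector;
weak identifiability

\section{Introduction}\label{sec:1}
Measurements of an organism are commonly separated into size and shape, with
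size represented by the first principal component of the logarithmic
measurements \citep{J63}.
Two groups are allometric extensions of each other if they share the size
direction and their means differ only along it \citep{BFN99}.
\citet{TI06} carried this idea over to regression.
In their model, both the fitted values and the residuals are informative about
the size direction, and \citet{TM25} accordingly proposed to estimate it by the
leading eigenvector of a weighted sum of the regression and residual
sum-of-squares matrices.
The main theorem of \citet[Theorem~3.2]{TM26} gives the limiting normal
distribution of this hybrid estimator for every weight.
When all the weight is on the residuals, it reduces to a classical result of
\citet{A63}.

The proof in \citet{TM26}, which is the only one we know of in the literature,
has three stages.
It first takes rates of convergence from \citet{TM25}, where they are derived
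from the second moments of central and noncentral Wishart matrices and the
Davis--Kahan theorem.
It then linearizes the eigenvector equation and bounds the remainder by these
rates.
Finally, it treats the regression and residual terms separately, using their
independence, a stochastic representation of each, the central limit theorem,
and the Cram\'er--Wold device.
One could replace the first two stages by the general asymptotic theory of
eigenvectors \citep{T81,KN93}.
That route, however, moves the linearization into the cited theory and still
requires a central limit theorem for the hybrid matrix.

The present proof replaces these stages by two finite-sample identities.
First, the weight and the regression signal enter the size--shape block of the
hybrid matrix only through a vector determined by the size scores.
The shape scores are independent of this vector, so the block is a scalar
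multiple of a normal vector whose law does not depend on the sample size.
Second, projecting the eigenvector equation onto the shape space gives a linear
equation with no remainder.
Its coefficients need only converge in probability, at no particular rate.
Even the consistency of the estimator is a consequence of the argument rather
than an input to it.

Both devices are known in ordinary principal component analysis.
Conditioning on a principal component underlies the exact tests of
\citet{K61} and \citet{M61}.
The closest precedent for our Lemma~\ref{lem1} is in
\citet[proof of Theorem~2.1]{N08}, where the same conditioning is used to bound
the largest sample eigenvalue in a spiked model with isotropic noise.
The partitioned eigenvector equation is standard for spiked models; see
\citet{P07} or, recently, \citet[equation~(17)]{DLH26}.
Our contribution is to observe that the conditioning survives both the
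weighting and the noncentrality of allometric regression, and that the two
devices together suffice for the theorem.

\section{Problem setting}\label{sec:2}
We adopt the model of \citet{TM26}.
Let $p\geq2$ and $n>q+1$, and let $\bm{X}_n$ be a non-stochastic $n\times q$
matrix of rank $q\geq1$ with $\bm{X}_n^\top\bm{1}_n=\bm{0}_q$.
The $n\times p$ response matrix is
\begin{equation}\label{model}
\bm{Y}=\bm{1}_n\bm{\mu}^\top+\bm{X}_n\bm{\alpha}\g_1^\top+\bm{E},
\end{equation}
where $\bm{\mu}$ and $\bm{\alpha}$ are non-stochastic and the rows of $\bm{E}$
are independent $\mathrm{N}_p(\bm{0}_p,\Sg)$ vectors.
Here
\[
\Sg=\sum_{k=1}^p\lambda_k\g_k\g_k^\top,\qquad
\lambda_1>\lambda_2\geq\cdots\geq\lambda_p>0,
\]
with $\g_1,\ldots,\g_p$ orthonormal.
Put $\bm{Q}=\bm{I}_p-\g_1\g_1^\top$.
We call $\bm{Y}\g_1$ the size scores and $\bm{Y}\bm{Q}$ the shape scores.

The matrices
\[
\bm{P}_R=\bm{X}_n(\bm{X}_n^\top\bm{X}_n)^{-1}\bm{X}_n^\top,\qquad
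\bm{P}_E=\bm{I}_n-n^{-1}\bm{1}_n\bm{1}_n^\top-\bm{P}_R
\]
are orthogonal projections with $\bm{P}_R\bm{P}_E=\bm{O}$, and \eqref{model}
gives
\begin{equation}\label{proj}
\bm{P}_R\bm{Y}=\bm{X}_n\bm{\alpha}\g_1^\top+\bm{P}_R\bm{E},\qquad
\bm{P}_E\bm{Y}=\bm{P}_E\bm{E}.
\end{equation}
The regression, residual, and hybrid sum-of-squares matrices are
\[
\bm{S}_R=\bm{Y}^\top\bm{P}_R\bm{Y},\qquad
\bm{S}_E=\bm{Y}^\top\bm{P}_E\bm{Y},\qquad
\bm{S}(w)=(1-w)\bm{S}_R+w\bm{S}_E\quad(w\in[0,1]).
\]
The hybrid estimator $\hg_1(w)$ is a unit eigenvector for the largest
eigenvalue of $\bm{S}(w)$, signed so that $\g_1^\top\hg_1(w)\geq0$.
We write $\pto$ and $\Rightarrow$ for convergence in probability and in
distribution, and $\|\cdot\|_{\mathrm{F}}$ and $\|\cdot\|_{\mathrm{op}}$ for
the Frobenius and operator norms.

Section~\ref{sec:3} states the conditioning lemma and the main theorem.
Sections~\ref{sec:4} and~\ref{sec:5} treat the other two theorems of
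\citet{TM26}, and Section~\ref{sec:6} concludes.
All proofs are in the Appendix; the main theorem needs only
Appendix~\ref{sec:A1}.

\section{Asymptotic normality of the hybrid estimator}\label{sec:3}
We begin with an exact description of the size--shape block of $\bm{S}(w)$.

\begin{lem}\label{lem1}
For every $w\in[0,1]$, almost surely,
\[
n^{-1/2}\bm{Q}\bm{S}(w)\g_1=\tau_n\bm{z}_n,
\]
where $\bm{z}_n\sim\mathrm{N}_p(\bm{0}_p,\bm{Q}\Sg\bm{Q})$ and $\tau_n>0$ is
given by
\[
\tau_n^2=n^{-1}\g_1^\top\{(1-w)^2\bm{S}_R+w^2\bm{S}_E\}\g_1 .
\]
\end{lem}

The asymptotic regime is that of \citet[Assumption~1]{TM26}.

\begin{ass}\label{ass1}
The quantities $p,q,\bm{\alpha},\Sg$ do not depend on $n$, the vector
$\bm{X}_n\bm{\alpha}$ is nonzero, and $n^{-1}\bm{X}_n^\top\bm{X}_n$ has a
positive-definite limit as $n\to\infty$.
\end{ass}

In this regime $c_\infty=\lim_{n\to\infty}n^{-1}\|\bm{X}_n\bm{\alpha}\|^2$
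exists and is positive.
Hence, for every $w\in[0,1]$, the constants
\[
\tau=\{w^2\lambda_1+(1-w)^2c_\infty\}^{1/2},\qquad
d_k=w(\lambda_1-\lambda_k)+(1-w)c_\infty\quad(k=2,\ldots,p)
\]
are positive.

\begin{thm}[{\citealp[Theorem~3.2]{TM26}}]\label{thm1}
Under Assumption~\ref{ass1}, for every $w\in[0,1]$,
\begin{equation}\label{main}
n^{1/2}(\hg_1(w)-\g_1)\Rightarrow
\mathrm{N}_p\left(\bm{0}_p,\
\tau^2\sum_{k=2}^p\frac{\lambda_k}{d_k^2}\g_k\g_k^\top\right).
\end{equation}
\end{thm}

\begin{rem}
The proof shows that the left-hand side of \eqref{main} equals
$\tau\sum_{k=2}^p d_k^{-1}(\g_k^\top\bm{z}_n)\g_k+o_P(1)$.
The leading term has exactly the limiting distribution for every $n$, which is
why no central limit theorem is needed.
The endpoints $w=0,1$ and ties among $\lambda_2,\ldots,\lambda_p$ require no
separate treatment.
\end{rem}

\section{Test of parallelism}\label{sec:4}
For this section only, replace the regression term in \eqref{model} by
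$\bm{X}_n\bm{\alpha}\bm{\beta}^\top$, where $\bm{\beta}$ is a fixed unit vector
with $\bm{\beta}^\top\g_1\geq0$.
The hypotheses are $\Hc_0:\bm{\beta}=\g_1$ and $\Hc_1:\bm{\beta}\neq\g_1$.
Define
\[
T_n=n\|\hg_1(1)-\hg_1(0)\|^2,\qquad
V_k=\frac{\lambda_1\lambda_k}{(\lambda_1-\lambda_k)^2}
+\frac{\lambda_k}{c_\infty},\qquad
K=\sum_{k=2}^pV_k\chi^2_{1,k},
\]
with independent $\chi^2(1)$ variables $\chi^2_{1,k}$.
Let $\hat V_k$ be obtained from $V_k$ by substituting the ordered eigenvalues of
$\hat{\Sg}=(n-q-1)^{-1}\bm{S}_E$ for those of $\Sg$, and
$n^{-1}\{\tr(\bm{S}_R)-q\tr(\hat{\Sg})\}$ for $c_\infty$.
For $\alpha_0\in(0,1)$, let $u$ be the upper $\alpha_0$-quantile of $K$, and
let $\hat u$ be the same quantile computed with the realized weights
$\hat V_k$.

\begin{thm}[{\citealp[Theorem~4.2]{TM26}}]\label{thm2}
Under Assumption~\ref{ass1}, the rejection probability $\Pr(T_n>\hat u)$ tends
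to $\alpha_0$ if $\Hc_0$ is true, and to $1$ if $\Hc_1$ is true.
\end{thm}

\section{Asymptotic normality under weak identifiability}\label{sec:5}
We return to \eqref{model}.
Since the two identities hold for each $n$, the parameters may vary with $n$.
In particular, we may allow $\lambda_1-\lambda_2\to0$, the weak identifiability
studied by \citet{PRV20}.

\begin{ass}\label{ass2}
The dimension $p$ and the vector $\g_1$ are fixed, while $q/n\to0$,
$\Sg\to\Sg_\infty$, and
$n^{-1}\|\bm{X}_n\bm{\alpha}\|^2\to c_\infty\in(0,\infty)$.
\end{ass}

Passing to the limit in $\Sg\g_1=\|\Sg\|_{\mathrm{op}}\g_1$ shows that $\g_1$
is a leading eigenvector of $\Sg_\infty$.
Fix an ordered spectral decomposition of $\Sg_\infty$ that starts with $\g_1$.

\begin{thm}\label{thm3}
Under Assumption~\ref{ass2}, the convergence \eqref{main} holds for every
$w\in[0,1)$, with $\lambda_k,\g_k,\tau,d_k$ computed from $\Sg_\infty$.
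\end{thm}

The regime of \citet[Theorem~7.1]{TM26} has
$\Sg_\infty=\lambda_\infty\bm{I}_p$, with $q$ fixed and $\lambda_1-\lambda_p$
decaying polynomially.
Their theorem is therefore contained in the following special case.

\begin{cor}\label{cor1}
Under Assumption~\ref{ass2} with $\Sg_\infty=\lambda_\infty\bm{I}_p$, for every
$w\in[0,1)$,
\[
n^{1/2}(\hg_1(w)-\g_1)\Rightarrow
\mathrm{N}_p\left(\bm{0}_p,\
\left\{\frac{w^2\lambda_\infty^2}{(1-w)^2c_\infty^2}
+\frac{\lambda_\infty}{c_\infty}\right\}\bm{Q}\right).
\]
\end{cor}

\section{Concluding remarks}\label{sec:6}
The normal limit of the hybrid estimator is inherited directly from the shape
scores.
The proof also accounts for each factor in the variance
$\tau^2\lambda_k/d_k^2$: $\tau^2$ is the limiting mean square of the weighted
size scores, $\lambda_k$ is the variance of a shape score, and $d_k$ is an
eigenvalue gap of the limiting hybrid matrix.

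Lemma~\ref{lem1} relies on the normality of the errors, which is part of the
original theorem; other error distributions would call for a central limit
theorem.
We have also confined ourselves to limits in distribution.
The convergence of the mean squared error in \citet[Corollary~3.3]{TM26} needs
uniform integrability in addition to Theorem~\ref{thm1}, and we do not revisit
that step.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:3}}\label{sec:A1}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Let $\bm{M}=(1-w)\bm{P}_R+w\bm{P}_E$ and $\bm{h}=\bm{M}\bm{Y}\g_1$.
Since $\bm{M}^2=(1-w)^2\bm{P}_R+w^2\bm{P}_E$, we have
$\|\bm{h}\|^2=n\tau_n^2$.
This is positive almost surely, because $\bm{h}$ is normal with covariance
matrix $\lambda_1\bm{M}^2\neq\bm{O}$.
By \eqref{proj}, $\bm{M}\bm{Y}\bm{Q}=\bm{M}\bm{E}\bm{Q}$, and so
\[
\bm{Q}\bm{S}(w)\g_1=(\bm{M}\bm{Y}\bm{Q})^\top\bm{Y}\g_1
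=(\bm{E}\bm{Q})^\top\bm{h}.
\]
The vector $\bm{h}$ is a function of $\bm{E}\g_1$, which is independent of
$\bm{E}\bm{Q}$ by joint normality and $\bm{Q}\Sg\g_1=\bm{0}_p$.
Given $\bm{h}$, therefore, $\bm{z}_n=(\bm{E}\bm{Q})^\top\bm{h}/\|\bm{h}\|$ is a
linear combination of independent $\mathrm{N}_p(\bm{0}_p,\bm{Q}\Sg\bm{Q})$
vectors whose squared coefficients sum to one.
It thus has that same distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
A non-stochastic orthogonal projection $\bm{P}$ of rank $r$ satisfies
$\E[\|\bm{P}\bm{E}\|_{\mathrm{F}}^2]=r\tr(\Sg)$.
As $\bm{P}_R$ and $\bm{I}_n-\bm{P}_E$ have ranks $q$ and $q+1$, \eqref{proj}
shows that $\bm{P}_R\bm{Y}$ and $\bm{P}_E\bm{Y}$ differ from
$\bm{X}_n\bm{\alpha}\g_1^\top$ and $\bm{E}$, respectively, by $o_P(n^{1/2})$ in
Frobenius norm.
The latter two matrices have norm $O_P(n^{1/2})$, and
$n^{-1}\bm{E}^\top\bm{E}\pto\Sg$ by the law of large numbers.
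Taking Gram matrices gives
\begin{equation}\label{lln}
n^{-1}\bm{S}_R\pto c_\infty\g_1\g_1^\top,\qquad n^{-1}\bm{S}_E\pto\Sg .
\end{equation}

Let $\bm{A}=n^{-1}\bm{S}(w)$.
This matrix is positive semidefinite, so its largest eigenvalue is
$\ell=\|\bm{A}\|_{\mathrm{op}}$.
Write $\hg_1(w)=t\g_1+\bm{v}$ with $\bm{v}=\bm{Q}\hg_1(w)$ and $t\in[0,1]$.
Multiplying $\bm{A}\hg_1(w)=\ell\hg_1(w)$ by $\bm{Q}$ gives
$t\bm{Q}\bm{A}\g_1+\bm{Q}\bm{A}\bm{v}=\ell\bm{v}$, which by Lemma~\ref{lem1} is
\begin{equation}\label{exact}
(\ell\bm{I}_p-\bm{Q}\bm{A})\,n^{1/2}\bm{v}=t\,\tau_n\bm{z}_n .
\end{equation}
By \eqref{lln} and the continuity of the norm,
\[
\tau_n\pto\tau,\qquad
\ell\pto\rho:=w\lambda_1+(1-w)c_\infty,\qquad
\ell\bm{I}_p-\bm{Q}\bm{A}\pto\bm{D}:=\rho\bm{I}_p-w\bm{Q}\Sg .
\]
The matrix $\bm{D}$ is invertible, since $\bm{D}\g_1=\rho\g_1$ and
$\bm{D}\g_k=d_k\g_k$ for $k\geq2$.
Thus \eqref{exact} can be solved with probability tending to one, and since
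$\bm{z}_n=O_P(1)$,
\[
n^{1/2}\bm{v}=t\,\tau\bm{D}^{-1}\bm{z}_n+o_P(1).
\]
In particular, $0\leq1-t\leq1-t^2=\|\bm{v}\|^2=O_P(n^{-1})$, so that
\begin{equation}\label{rep}
n^{1/2}(\hg_1(w)-\g_1)=n^{1/2}\bm{v}-n^{1/2}(1-t)\g_1
=\tau\bm{D}^{-1}\bm{z}_n+o_P(1).
\end{equation}
Because $\bm{Q}\Sg\bm{Q}=\sum_{k=2}^p\lambda_k\g_k\g_k^\top$, the vector
$\tau\bm{D}^{-1}\bm{z}_n$ has exactly the normal distribution in \eqref{main}.
\end{proof}

\subsection{Proof for Section~\ref{sec:4}}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The derivation of \eqref{lln} did not use that the regression direction is an
eigenvector of $\Sg$.
Under either hypothesis, therefore,
$n^{-1}\bm{S}_R\pto c_\infty\bm{\beta}\bm{\beta}^\top$ and
$n^{-1}\bm{S}_E\pto\Sg$.
The ordered eigenvalues of a symmetric matrix are continuous, so
$\hat V_k\pto V_k>0$.
When all the $\hat V_k$ are positive, a termwise comparison of the two weighted
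sums gives
\[
u\min_k(\hat V_k/V_k)\leq\hat u\leq u\max_k(\hat V_k/V_k).
\]
Hence $\hat u\pto u$.

Suppose that $\Hc_0$ is true.
The jointly normal matrices $\bm{P}_R\bm{E}$ and $\bm{P}_E\bm{E}$ are
uncorrelated, so $\hg_1(0)$ and $\hg_1(1)$ are independent by \eqref{proj}.
Theorem~\ref{thm1} with $w=0$ and $w=1$ gives
\[
n^{1/2}(\hg_1(1)-\hg_1(0))\Rightarrow
\mathrm{N}_p\left(\bm{0}_p,\ \sum_{k=2}^pV_k\g_k\g_k^\top\right),
\]
and so $T_n\Rightarrow K$.
As $K$ has no atoms, $\Pr(T_n>\hat u)\to\Pr(K>u)=\alpha_0$.

Suppose that $\Hc_1$ is true.
The matrix $\bm{S}_E=\bm{E}^\top\bm{P}_E\bm{E}$ does not involve $\bm{\beta}$,
so Theorem~\ref{thm1} still gives $\hg_1(1)\pto\g_1$.
Moreover,
\[
c_\infty(\bm{\beta}^\top\hg_1(0))^2
=n^{-1}\hg_1(0)^\top\bm{S}_R\hg_1(0)+o_P(1)
=\|n^{-1}\bm{S}_R\|_{\mathrm{op}}+o_P(1)\pto c_\infty ,
\]
so the distance from $\hg_1(0)$ to $\{\bm{\beta},-\bm{\beta}\}$ is $o_P(1)$.
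Thus
\[
n^{-1}T_n\geq2-2|\hg_1(1)^\top\hg_1(0)|\pto2-2\bm{\beta}^\top\g_1>0,
\]
and $\Pr(T_n>\hat u)\to1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:5}}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The matrix $\bm{G}=\bm{E}\Sg^{-1/2}$ has independent standard normal entries,
so
\[
n^{-1}\bm{E}^\top\bm{E}
=\Sg^{1/2}(n^{-1}\bm{G}^\top\bm{G})\Sg^{1/2}\pto\Sg_\infty .
\]
Since also $(q+1)\tr(\Sg)=o(n)$, the first paragraph of the proof of
Theorem~\ref{thm1} gives \eqref{lln} with $\Sg_\infty$ in place of $\Sg$.
Equation \eqref{exact} holds for each $n$, and now
$\bm{z}_n\Rightarrow\mathrm{N}_p(\bm{0}_p,\bm{Q}\Sg_\infty\bm{Q})$.
With $\tau,\rho,d_k,\bm{D}$ computed from $\Sg_\infty$, we have
$\rho\geq d_k\geq(1-w)c_\infty>0$, so $\bm{D}$ is invertible.
These are all the facts used to derive \eqref{rep}, and \eqref{rep} gives the
stated limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
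In Theorem~\ref{thm3}, substitute $\lambda_k=\lambda_\infty$,
$\tau^2=w^2\lambda_\infty+(1-w)^2c_\infty$, $d_k=(1-w)c_\infty$, and
$\sum_{k=2}^p\g_k\g_k^\top=\bm{Q}$.
\end{proof}

\end{document}
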